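# Characterization of the unbiasedly estimable functions of concentration in the Fisher–von Mises–Langevin distribution and the exact sample size for unbiased intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jabbar, Jiang and Popov showed that an unbiasedly estimable function of the concentration $\kappa$ of the Fisher–von Mises–Langevin distribution on $\mathbb S^{n-1}$ must be real-analytic in $\kappa^2$. We replace this necessary condition by necessary and sufficient ones. A function is estimable from some finite sample exactly when it is even and meromorphic, has poles of bounded order only at the zeros of the normalizing function, and grows polynomially away from those zeros. We also give exact criteria at a fixed sample size $N$, with and without finite variance. The concentration itself is estimable on an infinite set $S$ of its values if and only if $\sum_{\kappa\in S}(1+\kappa)^{-1}<\infty$ and $(N-1)(n-1)>2$. The power $\kappa^{2\ell}$ is estimable if and only if $(N-1)(n-1)>4\ell$, and with finite variance if and only if $(N-1)(n-1)>8\ell$.

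## 1. Introduction

Directions of magnetization, headings of trips and normalized word vectors are all observations on a sphere $\mathbb S^{n-1}\subset\mathbb R^n$. The standard model for them is the Fisher–von Mises–Langevin (FvML) distribution [11]. It has a mean direction $\mu$, usually unknown, and a concentration $\kappa>0$, which measures how closely the observations follow $\mu$.

The maximum likelihood estimator of $\kappa$ is biased. Jabbar, Jiang and Popov [8, Theorem 3.1] proved that every unbiasedly estimable function of $\kappa$ is real-analytic in the *intensity* $\zeta=\kappa^2$ near $[0,\infty)$, so that every estimator of $\kappa$ is biased. They constructed unbiased estimators for the partial sums of a series representing $\zeta$. They then asked whether the full series has an unbiased estimator, and raised related questions about higher powers and the Cramér–Rao bound. This work addresses the general question: exactly which functions of $\kappa$ are estimable, and from how many observations?

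We give **necessary and sufficient conditions for unbiased estimability** (Theorem 3.1). They show that analyticity in $\zeta$ is far from sufficient. For example, neither $e^{-\zeta}$ nor $1/(1+\zeta)$ is estimable from a sample of any fixed size.

The obstruction in [8] is located at $\kappa=0$, so one might hope to remove it by restricting the parameter. We determine all sets of concentrations on which $\kappa$, or any real power of it, can be estimated without bias (Theorem 4.1). For $\kappa$ itself no interval qualifies, however short. For the intensity and its powers we find the best unbiased estimators and the exact sample sizes they require (Theorem 5.1). On the circle, $\zeta$ needs six observations, and ten if the variance is to be finite.

Section 2 collects background and related work. Section 3 proves the characterization. Section 4 treats restricted sets of concentrations, and Section 5 treats the intensity. Section 6 concludes.

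## 2. Background

We review the distribution, its normalizing function and its sufficient statistic. Throughout, $n\ge2$, $N\ge2$, and
$$\beta:=\frac{n-1}{2},\qquad \alpha:=(N-1)\beta .$$
We write $z=x+iy$ for a complex variable and $\mathbb B_N$ for the open ball of radius $N$ in $\mathbb R^n$. The Fourier transform is $\hat f(\xi)=\int e^{i\xi\cdot t}f(t)\,dt$. The positive constants $c,C$ may change from line to line, and $\asymp$ denotes two-sided comparability up to such constants.

### 2.1. The Fisher–von Mises–Langevin distribution

Let $\sigma$ be the uniform probability measure on $\mathbb S^{n-1}$. The law $\mathrm{FvML}(\mu,\kappa)$ has $\sigma$-density $e^{\kappa\mu\cdot v}/Z(\kappa)$, where, with $\nu=n/2-1$,
$$Z(z):=\int e^{zv_1}\,d\sigma(v)=c_n\int_{-1}^1e^{zs}(1-s^2)^{\beta-1}\,ds=\Gamma(\nu+1)(2/z)^{\nu}I_\nu(z). \tag{2.1}$$

Let $X_1,\dots,X_N$ be i.i.d. with this law, and let $S\subset(0,\infty)$. A real function $g$ is *$N$-estimable on $S$* if some integrable statistic $\hat\theta(X_1,\dots,X_N)$ satisfies
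$$\mathbb E_{\mu,\kappa}[\hat\theta]=g(\kappa)\qquad\text{for all }\mu\in\mathbb S^{n-1},\ \kappa\in S.$$
We omit "on $S$" when $S=(0,\infty)$. Each likelihood ratio is bounded above and below. Hence finiteness of a moment does not depend on the parameter and can be checked under the uniform law, whose expectation we denote by $\mathbb E_0$.

The excluded cases are elementary. For $N=1$, averaging over $\mu$ shows that only constants are estimable. For $n=1$ the model is Bernoulli with mean $\mu\tanh\kappa$, and the estimable functions are the polynomials in $\tanh^2\kappa$ of degree at most $N/2$.

### 2.2. The function $Z$

The function $Z$ is even, entire and positive on $\mathbb R$. Its zeros are simple and form the set $\Lambda=\{\pm ij_k:k\ge1\}$, where $2<j_1<j_2<\cdots$ are the positive zeros of $J_\nu$ [5, §10.21]. Put
$$\Omega:=\{z\in\mathbb C:\operatorname{dist}(z,\Lambda)\ge1\}.$$
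This set contains $\mathbb R$ and $\{|x|\ge1\}$.

**Proposition 2.1 (Properties of $Z$).**

1. *Distinct points of $\Lambda$ are more than $3$ apart.*
2. *$|Z(z)|\le Ce^{|x|}(1+|z|)^{-\beta}$ on $\mathbb C$, and $|Z(z)|\asymp e^{|x|}(1+|z|)^{-\beta}$ on $\Omega$.*
3. *$Z(iy)=cy^{-\beta}\cos(y-\pi\beta/2)+O(y^{-\beta-1})$ as $y\to+\infty$.*

*Proof.* The function $\sqrt s\,J_\nu(s)$ solves $u''+(1+(\frac14-\nu^2)s^{-2})u=0$, and the coefficient is at most $17/16$ for $s\ge2$. Sturm comparison gives $j_{k+1}-j_k\ge4\pi/\sqrt{17}>3$. Also $2j_1>3$.

In the closed first quadrant, Hankel's expansion [5, Eq. 10.40.5] gives
$$Z(z)=cz^{-\beta}\bigl(e^z+e^{i\pi\beta}e^{-z}+O(e^x/|z|)\bigr),\qquad |z|\to\infty .$$
This yields (3) and the upper bound in (2). Since $j_k=\pi(k+\frac{\beta-1}2)+o(1)$, large points of $\Omega$ in this quadrant lie at distance at least $1/2$ from the zeros of $e^z+e^{i\pi\beta}e^{-z}$. At such points this sum has modulus at least $ce^x$. Compactness and symmetry complete the lower bound. ∎

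### 2.3. Sufficient statistic and exponential family structure

The statistic $T=X_1+\dots+X_N$ is sufficient. Under the uniform law it is the endpoint of a random flight and has a radial density $p_N$ on $\mathbb R^n$. From (2.1) and $|X_1+X_2|^2=2+2X_1\cdot X_2$ we obtain the classical formulas
$$p_2(t)=c\,|t|^{-1}(4-|t|^2)^{\beta-1}\mathbf 1_{\mathbb B_2}(t),\qquad p_{N+1}(t)=\int p_N(t-v)\,d\sigma(v). \tag{2.2}$$
Call $(n,N)$ *regular* if $N\ge3$ and $\alpha\ge2$. This means $N\ge5$ when $n=2$, and $N\ge3$ when $n\ge3$.

**Proposition 2.2 (Size of $p_N$).** *The density $p_N$ is positive on $\mathbb B_N$ and zero elsewhere. If $(n,N)$ is regular, then $p_N(t)\asymp(N-|t|)^{\alpha-1}$ on $\mathbb B_N$.*

*Proof.* By (2.2), induction and Fatou's lemma, $p_N$ is lower semicontinuous and is positive exactly on $\mathbb B_N$. It is therefore bounded below on compact subsets of $\mathbb B_N$.

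Near the boundary the comparison holds for every $N\ge2$. For $N=2$ this is (2.2). For the induction step, let $r=|t|<N+1$ be close to $N+1$ and put $u=1-v\cdot t/r$. Then $|t-v|\ge r-1$ and
$$N^2-|t-v|^2=2r(u_0-u),\qquad u_0:=\frac{N^2-(r-1)^2}{2r}\asymp N+1-r.$$
Consequently
$$p_{N+1}(t)\asymp\int_0^{u_0}(u_0-u)^{\alpha-1}u^{\beta-1}\,du\asymp(N+1-r)^{\alpha+\beta-1}.$$

It remains to show that $p_N$ is bounded for regular pairs. Its transform $Z(i|\xi|)^N$ is integrable when $N\beta>n$, which covers every regular pair except $(3,3)$. In that case $p_3(t)\le C\int|t-v|^{-1}d\sigma(v)\le C$. ∎

Let $\mathcal F_N$ be the real vector space of even entire functions of the form
$$F(z)=\int e^{zt_1}f(t)\,dt=\int Z(z|t|)f(t)\,dt, \tag{2.3}$$
where $f\in L^1(\mathbb R^n)$ is real, radial and zero off $\mathbb B_N$.

**Proposition 2.3 (Reduction to a transform).** *A function $g$ is $N$-estimable on $S$ if and only if $gZ^N$ agrees on $S$ with some $F\in\mathcal F_N$. When $S=(0,\infty)$, the function $f$ in (2.3) is unique, and*
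$$\hat g:=f(T)/p_N(T)$$
*has the smallest risk among unbiased estimators for every convex loss. In particular, finite variance is possible if and only if $\int_{\mathbb B_N} f^2/p_N<\infty$.*

*Proof.* Given $f$, the statistic $\hat g$ is integrable and has expectation $F(\kappa)/Z(\kappa)^N$.

Conversely, let $\hat\theta$ be unbiased on $S$ and put $h(T)=\mathbb E_0[\hat\theta\mid T]$. Then
$$g(\kappa)Z(\kappa)^N=\int e^{\kappa\mu\cdot t}h(t)p_N(t)\,dt,\qquad\kappa\in S.$$
Averaging over $\mu$ gives (2.3), with $f$ the spherical average of $hp_N$. If $S=(0,\infty)$, uniqueness of Laplace transforms shows that $f=hp_N$ and that $g$ determines $f$. The Rao–Blackwell theorem gives the remaining statements. ∎

We call $\hat g$ the *best unbiased estimator* of $g$.

### 2.4. Existing results

The closest work is [8], whose proof also uses averaging over rotations and analyticity in the natural parameter. Constructing unbiased estimators by inverting a Laplace transform, and in particular by differentiating a carrier density, is classical [13, 14]. Proposition 2.3 is an instance of that method. The problem here is to decide when the inverse transform is a function with the required support and integrability. In one-parameter families, restricting the parameter can make a function estimable [1]. Smoothness of $p_N$ away from the origin, and Kluyver's integral for it, are treated in [2].

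Three ideas from analysis are used below.

- Descriptions of Laplace transforms of weighted $L^2$ spaces by area integrals appear in work of Lutsenko and Yulmukhametov [10, 15]. We prove the radial version that we need.
- Lemma 3.3 rests on a standard estimate for wave multipliers (see [12]). We include a short proof.
- Lemma 4.2 uses a principle from Müntz theory: sparse exponential sums are controlled by their values near an endpoint [3, Ch. 4], [9].

## 3. Characterization of estimable functions

Let $\mathcal M_m$ be the set of functions $g:(0,\infty)\to\mathbb R$ that extend to even meromorphic functions on $\mathbb C$ whose poles lie in $\Lambda$ and have order at most $m$. Equivalently, $gZ^m$ extends to an even entire function. We say that $g$ has *growth of degree $d$* if $|g(z)|\le C(1+|z|)^d$ on $\Omega$, and *polynomial growth* if this holds for some $d$.

**Theorem 3.1 (Estimable functions of $\kappa$).** *Let $g:(0,\infty)\to\mathbb R$.*

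1. *The function $g$ is estimable from some finite sample size if and only if $g\in\mathcal M_m$ for some $m$ and $g$ has polynomial growth.*

2. *The function $g$ is $N$-estimable if and only if $g\in\mathcal M_N$, $g$ has polynomial growth, and $\xi\mapsto(gZ^N)(i|\xi|)$ is the Fourier transform of an integrable function on $\mathbb R^n$. The last condition is automatic for growth of degree $d<\alpha-\frac12$. Every $N$-estimable $g$ satisfies*
$$|g(z)|\le C(1+|z|)^\alpha+Ce^{-|x|}(1+|z|)^{N\beta}\ \text{ on }\Omega,\qquad g(\kappa)=o(\kappa^\alpha)\ \text{ as }\kappa\to\infty. \tag{3.1}$$

3. *Let $(n,N)$ be regular. Then $g$ is $N$-estimable with finite variance if and only if $g\in\mathcal M_N$ and*
$$\mathcal V_N(g):=\iint_\Omega|g(z)|^2\,\frac{(1+|x|)^{\alpha-2}}{(1+|z|)^{2\alpha}}\,dx\,dy<\infty. \tag{3.2}$$
*In that case $\mathbb E_0[\hat g^2]\asymp\mathcal V_N(g)$, with constants depending only on $n$ and $N$.*

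*Proof.* Write $F=gZ^N$.

*Step 1: Continuation and growth.* Suppose $g$ is $N$-estimable. By Proposition 2.3, $F\in\mathcal F_N$. Thus $g\in\mathcal M_N$ and $F(i|\xi|)=\hat f(\xi)$. For $z\in\Omega$, (2.3) and Proposition 2.1 give
$$|g(z)|\le C(1+|z|)^{N\beta}\int_{\mathbb B_N}e^{-(N-|t|)|x|}(1+|z||t|)^{-\beta}|f(t)|\,dt.$$
Splitting the integral at $|t|=1$, we find
$$|g(z)|\le Ce^{-|x|}(1+|z|)^{N\beta}+C(1+|z|)^\alpha\int_{\mathbb B_N}e^{-(N-|t|)|x|}|f(t)|\,dt.$$
The last integral is bounded and tends to zero as $x\to\infty$. This proves (3.1) and the necessity in (1) and (2).

*Step 2: Inversion.* Let $F$ be any even entire function that is real on $\mathbb R$ and satisfies, for some $M\ge0$,
$$|F(z)|\le C(1+|z|)^Me^{N|x|}. \tag{3.3}$$
Define an entire function on $\mathbb C^n$ by $\Phi(\omega)=F(z)$, where $z^2=\sum_j\omega_j^2$. We have $|z|\le|\omega|$ and
$$2x^2=|z|^2+\operatorname{Re}z^2\le|\omega|^2+|\operatorname{Re}\omega|^2-|\operatorname{Im}\omega|^2=2|\operatorname{Re}\omega|^2.$$
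Hence $|\Phi(\omega)|\le C(1+|\omega|)^Me^{N|\operatorname{Re}\omega|}$. The Paley–Wiener–Schwartz theorem [7, Theorem 7.3.1] states that an entire function with this bound equals $\langle f,e^{\omega\cdot t}\rangle$ for a distribution $f$ supported in $\overline{\mathbb B_N}$. Since $\hat f(\xi)=F(i|\xi|)$ is real and radial, so is $f$. Thus $F\in\mathcal F_N$ as soon as $f\in L^1$.

Now let $g\in\mathcal M_N$ have growth of degree $d$. Then $|F(z)|\le C(1+|z|)^{d-N\beta}e^{N|x|}$ on $\Omega$. The maximum principle extends this bound to the omitted discs, so (3.3) holds. This proves sufficiency in (2).

If $d<\alpha-\frac12$, then $2(N\beta-d)>n$. Hence $\hat f\in L^2$, and the compactly supported $f$ is integrable. Taking $N$ large proves sufficiency in (1).

*Step 3: Filling in the discs.* From now on $(n,N)$ is regular and $g\in\mathcal M_N$. Put
$$w(z):=e^{-2N|x|}(1+|x|)^{\alpha-2}(1+|z|)^{2\beta}.$$
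Proposition 2.1 gives $\mathcal V_N(g)\asymp\iint_\Omega|F|^2w$.

Circular means of $|F|^2$ increase with the radius. Its integral over a unit disc is therefore at most its integral over the concentric annulus with radii $1$ and $3/2$. The annuli centered on $\Lambda$ are disjoint and lie in $\Omega$, and $w$ varies by a bounded factor on any disc of radius $3/2$. Applying this observation also at the origin, we obtain
$$\mathcal V_N(g)\asymp\iint_{\mathbb C}|F|^2w\asymp\iint_{x>0}|F|^2\frac{|z|^2}{(1+|z|)^2}\,w. \tag{3.4}$$
If these integrals are finite, the mean value inequality bounds $|F|^2w$, and so (3.3) holds.

*Step 4: An identity on strips.* For $\rho>0$ set
$$D(\rho):=\int_{\mathbb R^n}|\Phi(\rho e_1+i\xi)|^2\,d\xi\in[0,\infty].$$
With $s=|(\xi_2,\dots,\xi_n)|$, the integrand is $|F(z)|^2$, where $z^2=(\rho+i\xi_1)^2-s^2$. Take the root with $x>0$. Comparing real and imaginary parts gives
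$$\xi_1=\frac{xy}{\rho},\qquad s^2=\frac{(\rho^2-x^2)(\rho^2+y^2)}{\rho^2}.$$
This is a diffeomorphism between $\{0<x<\rho,\ y\ne0\}$ and $\{\xi_1\ne0,\ s>0\}$, and $s\,ds\,d\xi_1=\rho^{-1}|z|^2dx\,dy$. Polar coordinates in $(\xi_2,\dots,\xi_n)$ give the measure $c\,s^{2\beta-1}ds\,d\xi_1$. Therefore
$$D(\rho)=c\rho^{1-2\beta}\iint_{0<x<\rho}|F(z)|^2|z|^2\bigl[(\rho^2-x^2)(\rho^2+y^2)\bigr]^{\beta-1}dx\,dy.$$

*Step 5: Averaging over the strips.* By Tonelli's theorem,
$$\int_1^\infty D(\rho)e^{-2N\rho}\rho^{\alpha+\beta-2}\,d\rho=c\iint_{x>0}|F(z)|^2|z|^2K(z)\,dx\,dy,$$
where
$$K(z)=\int_{\max(1,x)}^\infty e^{-2N\rho}\rho^{\alpha-\beta-1}\bigl[(\rho-x)(\rho+x)(\rho^2+y^2)\bigr]^{\beta-1}d\rho.$$
Put $\rho=x+u$. On the range of integration, each of the ratios
$$\frac{\rho}{1+x},\qquad\frac{\rho+x}{1+x},\qquad\frac{\sqrt{\rho^2+y^2}}{1+|z|}$$
lies between $1/2$ and $2(1+u)$. It follows that
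$$K(z)\asymp e^{-2Nx}(1+x)^{\alpha-2}(1+|z|)^{2\beta-2}.$$
The upper bound uses $\int_0^\infty e^{-2Nu}u^{\beta-1}(1+u)^Cdu<\infty$, and the lower bound uses only $1\le u\le2$. With (3.4), this gives
$$\mathcal V_N(g)\asymp\int_1^\infty D(\rho)e^{-2N\rho}\rho^{\alpha+\beta-2}\,d\rho. \tag{3.5}$$

*Step 6: The second moment.* Suppose that $F$ has the form (2.3) with $f\in L^2$. Plancherel's theorem and radial symmetry give
$$D(\rho)=(2\pi)^n\int f(t)^2Z(2\rho|t|)\,dt.$$
Moreover, for $0\le r<N$,
$$\int_1^\infty Z(2\rho r)e^{-2N\rho}\rho^{\alpha+\beta-2}\,d\rho\asymp(N-r)^{1-\alpha}.$$
Indeed, for $r\le1$ both sides are comparable to $1$. For $r\ge1$ the left side is comparable to $\int_1^\infty e^{-2(N-r)\rho}\rho^{\alpha-2}d\rho$, and $\alpha>1$. By (3.5) and Proposition 2.2,
$$\mathcal V_N(g)\asymp\int_{\mathbb B_N}f^2/p_N=\mathbb E_0[\hat g^2]. \tag{3.6}$$

If $g$ is estimable with finite variance, then $f\in L^2$ because $p_N$ is bounded. So (3.6) gives (3.2).

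Conversely, suppose (3.2) holds. Steps 3 and 2 provide a real radial distribution $f$ supported in $\overline{\mathbb B_N}$. By (3.5), some $D(\rho)$ is finite. Thus $e^{\rho t_1}f\in L^2$, and hence $f\in L^2$. Therefore $F\in\mathcal F_N$, and (3.6) shows that $\hat g$ has finite variance. ∎

A member of $\mathcal M_N$ is holomorphic in $\zeta$ off $\{-j_k^2\}$, so Theorem 3.1 contains the analyticity theorem of [8]. For computations with (3.2), note that when $\alpha\ge2$,
$$\iint_\Omega(1+|z|)^{2d-2\alpha}(1+|x|)^{\alpha-2}\,dx\,dy<\infty\iff 2d<\alpha. \tag{3.7}$$
Sufficiency follows from $|x|\le|z|$, and necessity from the sector $|y|\le x$.

**Corollary 3.2 (Doubling the sample gives finite variance).** *If $(n,N)\ne(2,2)$, every $N$-estimable function is $2N$-estimable with finite variance.*

*Proof.* The pair $(n,2N)$ is regular, with exponent $\alpha'=2\alpha+\beta$. Insert (3.1) into $\mathcal V_{2N}$. The first term contributes a finite amount by (3.7), since $2\alpha<\alpha'$. So does the second, since $2N\beta-2\alpha'=-2\alpha<-1$. ∎

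To obtain exact sample sizes we must remove the loss of $\frac12$ in Theorem 3.1(2).

**Lemma 3.3 (Oscillatory transforms).** *Let $F$ be even, entire and real on $\mathbb R$, and let it satisfy (3.3). Suppose that*
$$F(iy)=y^{-\gamma}\sum_bc_be^{iby}+O(y^{-\gamma-1})\qquad(y\to+\infty),$$
*where $\gamma>\beta$ and the sum runs over finitely many real $b$. Then $F\in\mathcal F_N$.*

*Proof.* Let $f$ be the distribution from Step 2. It suffices to prove that $f$ is an integrable function on $\mathbb B_{N+1}$. Fix a smooth cutoff $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[3/2,\infty)$. For $k\ge0$ put
$$a_k(s)=\bigl(\chi(2^{-k}s)-\chi(2^{1-k}s)\bigr)s^{-\gamma},\qquad \hat u_{b,k}(\xi)=a_k(|\xi|)e^{ib|\xi|}.$$
The difference $\hat f-\sum_{b,k}c_b\hat u_{b,k}$ is bounded and is $O(|\xi|^{-\gamma-1})$. It lies in $L^2$, because $2\gamma+2>n$.

With $s=|\xi|$ we have
$$(\Delta+b^2)\hat u_{b,k}=e^{ibs}\Bigl(a_k''+2iba_k'+\frac{n-1}{s}(a_k'+iba_k)\Bigr)=O(2^{-k(\gamma+1)}).$$
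The support of $\hat u_{b,k}$ has volume $O(2^{kn})$, so Plancherel's theorem gives
$$\bigl\|\bigl(1+2^k\bigl||t|^2-b^2\bigr|\bigr)u_{b,k}\bigr\|_2\le C2^{k(n/2-\gamma)}.$$
Taking $|t|^2$ as the radial variable and using $n\ge2$, we also have
$$\int_{\mathbb B_{N+1}}\bigl(1+2^k\bigl||t|^2-b^2\bigr|\bigr)^{-2}dt\le C2^{-k}.$$
By Cauchy–Schwarz, $\|u_{b,k}\|_{L^1(\mathbb B_{N+1})}\le C2^{k(\beta-\gamma)}$, which is summable. ∎

**Corollary 3.4 (Algebraic and entire functions).** *Let $g\not\equiv0$ be algebraic, or the restriction of an entire function. Then $g$ is $N$-estimable if and only if $g(\kappa)=R(\kappa^2)$ for a real rational function $R$ such that*

- *the finite poles of $R$ lie in $\{-j_k^2:k\ge1\}$ and have order at most $N$, and*
- *$4\deg R<(N-1)(n-1)$, where $\deg R$ is the degree of the numerator minus that of the denominator.*

*Proof.* Suppose $g$ is $N$-estimable. Its meromorphic extension has finitely many poles, since in the algebraic case they are zeros of the leading coefficient of its equation. Some polynomial multiple of $g$ is then entire with polynomial growth on $\Omega$, and hence on $\mathbb C$. By Liouville's theorem $g$ is rational. The stated conditions follow from $g\in\mathcal M_N$ and $g(\kappa)=o(\kappa^\alpha)$.

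Conversely, Proposition 2.1 shows that $F=R(z^2)Z^N$ satisfies the hypotheses of Lemma 3.3 with $\gamma=N\beta-2\deg R>\beta$. ∎

In particular, $e^{-\zeta}$ and $1/(1+\zeta)$ are never estimable.

## 4. Impossibility of estimating concentration on restricted sets

We now ask for unbiasedness only when $\kappa$ lies in a prescribed set.

**Theorem 4.1 (Sets of unbiasedness).** *Let $S\subset(0,\infty)$ and $d\in\mathbb R$. If $S$ is finite, every function is $N$-estimable on $S$. If $S$ is infinite, then $\kappa^d$ is $N$-estimable on $S$ if and only if both of the following hold:*

1. *$2d<(N-1)(n-1)$;*
2. *$d\in\{0,2,4,\dots\}$, or $\sum_{\kappa\in S}(1+\kappa)^{-1}<\infty$.*

Thus no estimator of $\kappa$ is unbiased on an interval, or even at all integer concentrations. If $(N-1)(n-1)>2$, however, there is one that is unbiased at all perfect squares. The constructive half of the theorem needs the following lemma.

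**Lemma 4.2 (Interpolation).** *Suppose $\sum_{\kappa\in S}(1+\kappa)^{-1}<\infty$. Let $G$ be holomorphic on $\{x>0\}$ and real on $(0,\infty)$. Assume that, for some $m$,*
$$|G(z)|\le C|z|^me^{(N-1)x}\qquad(x\ge1).$$
*Then some $F_1\in\mathcal F_N$ agrees with $G$ on $S$.*

*Proof.* Choose $a\ge2$ so that $S'=S\cap[2a,\infty)$ satisfies $\sum_{S'}1/\kappa\le1/32$. The set $S_0=S\setminus S'$ is finite. Let $\Sigma=\{|y|\le x-a\}$ and $L=N-1\ge1$.

*Step 1: An inequality for exponential sums.* For finitely many real coefficients $c_\kappa$ with $\kappa\in S'$, put
$$P(u)=\sum c_\kappa e^{-\kappa u},\qquad R(z)=\sum\frac{c_\kappa}{z-\kappa},\qquad B(z)=\prod\frac{\kappa-z}{\kappa+z},$$
all over the same finite set. Write $\|P\|$ for the norm in $L^2(0,\infty)$. Plancherel's theorem gives $\int|R(iy)|^2dy=2\pi\|P\|^2$.

The rational function $RB$ has no poles in $\{x\ge0\}$ and vanishes at infinity, and $|B(iy)|=1$. Cauchy's formula and Cauchy–Schwarz therefore give
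$$|R(z)B(z)|\le\|P\|/\sqrt{2x}\qquad(x>0).$$
On $\partial\Sigma$ we have $|z-\kappa|\ge(\kappa-a)/\sqrt2\ge\kappa/\sqrt8$, and so
$$|B(z)|^{-2}=\prod\Bigl(1+\frac{4\kappa x}{|z-\kappa|^2}\Bigr)\le\prod\Bigl(1+\frac{32x}\kappa\Bigr)\le e^x.$$
Hence $|R(z)|\le e^{x/2}\|P\|$ on $\partial\Sigma$. If $h$ is holomorphic near $\Sigma$ and is $O(e^{-3x/4})$ on $\Sigma$, the residue theorem applied to $hR$ yields
$$\Bigl|\sum c_\kappa h(\kappa)\Bigr|\le\frac{\|P\|}{2\pi}\int_{\partial\Sigma}|h(z)|e^{x/2}\,|dz|. \tag{4.1}$$

*Step 2: Passing to hyperbolic cosines.* For $u\ge1$, take $h(z)=e^{-uz}$ in (4.1). This gives
$$|P(u)|\le\frac{\sqrt2}{\pi}\,\frac{e^{-a(u-1/2)}}{u-1/2}\,\|P\|\le e^{-a(u-1/2)}\|P\|.$$
Thus $\|P\|_{L^2(1,\infty)}^2\le e^{-a}\|P\|^2/(2a)\le\|P\|^2/16$. Since
$$\sum2c_\kappa e^{-L\kappa}\cosh(\kappa s)=P(L-s)+P(L+s),$$
we obtain
$$\Bigl\|\sum2c_\kappa e^{-L\kappa}\cosh(\kappa s)\Bigr\|_{L^2(0,L)}\ge\|P\|_{L^2(0,L)}-\|P\|_{L^2(L,2L)}\ge\tfrac12\|P\|. \tag{4.2}$$

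*Step 3: Construction.* Put
$$k=2|S_0|+n,\qquad \phi(z)=\Bigl(\frac{\sinh(z/k)}{z/k}\Bigr)^k,\qquad\Pi(z)=\prod_{\kappa\in S_0}(z^2-\kappa^2).$$
The function $\phi$ has no zeros in $\{x>0\}$. It satisfies $|\phi(z)|\le C(1+|z|)^{-k}e^{|x|}$, with a matching lower bound for $x\ge1$.

Let $q$ be the real polynomial of degree less than $|S_0|$ with $q(\kappa^2)=G(\kappa)/\phi(\kappa)$ on $S_0$, where $q=0$ if $S_0$ is empty. Then
$$h(z):=e^{-Lz}\,\frac{G(z)/\phi(z)-q(z^2)}{\Pi(z)}$$
is holomorphic on $\{x>0\}$. On $\Sigma$ it is $O(|z|^Ce^{-x})$, and hence $O(e^{-3x/4})$.

By (4.1) and (4.2), the map
$$\sum2c_\kappa e^{-L\kappa}\cosh(\kappa s)\longmapsto\sum c_\kappa h(\kappa)$$
is a well-defined bounded functional on a subspace of real $L^2(0,L)$. Let $\lambda\in L^2(0,L)$ represent it. Then
$$W(z):=2\int_0^L\cosh(zs)\lambda(s)\,ds$$
satisfies $W(\kappa)=e^{L\kappa}h(\kappa)$ on $S'$. Hence
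$$F_1(z):=\phi(z)\bigl(q(z^2)+\Pi(z)W(z)\bigr)$$
agrees with $G$ on both $S_0$ and $S'$. It is even, entire and real on $\mathbb R$, and $|F_1(z)|\le C(1+|z|)^{-n}e^{N|x|}$. Its inverse transform from Step 2 of Theorem 3.1 therefore lies in $L^2$, so $F_1\in\mathcal F_N$. ∎

*Proof of Theorem 4.1.* For finite $S$, apply Lemma 4.2 with $G$ an interpolating polynomial. Assume from now on that $S$ is infinite. Condition (1) says that $d<\alpha$.

*Step 1: Necessity.* By Proposition 2.3, there is a function $g$ that is $N$-estimable on all of $(0,\infty)$ and equals $\kappa^d$ on $S$. It is even and holomorphic near $0$, and it is not identically zero. Therefore
$$|g(\kappa)|\sim c\kappa^{2\ell}\quad(\kappa\to0)\qquad\text{for some integer }\ell\ge0. \tag{4.3}$$
If $\sum_S(1+\kappa)^{-1}$ converges, then $S$ is unbounded, and (3.1) gives $d<\alpha$.

Suppose that the sum diverges. We claim that $g(\kappa)=\kappa^d$ for all $\kappa>0$. There are three cases.

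- If $S$ accumulates in $(0,\infty)$, the claim is the identity theorem.
- If $S$ accumulates at $0$, then (4.3) forces $d=2\ell$, and the identity theorem applies at $0$.
- Otherwise $S$ is a sequence tending to infinity. By (3.1), $(g(z)-z^d)z^{-M}$ is bounded and holomorphic on $\{x>1\}$ for large $M$. Its zeros violate the Blaschke condition [6, Ch. II], so it vanishes identically.

Given the claim, (4.3) yields $d=2\ell$ and (3.1) yields $d<\alpha$.

*Step 2: An approximate solution.* Assume (1) and (2). If $d\in\{0,2,4,\dots\}$, Corollary 3.4 applies. We may therefore assume that the sum converges.

Fix an integer $m>\max(d,0)$ and put $\gamma=N\beta-d>\beta$. Let $Q\ge0$ be the convolution on $(0,\infty)$ of $u^{m-d-1}/\Gamma(m-d)$ with $N$ copies of $c_n[u(2-u)]^{\beta-1}\mathbf 1_{(0,2)}(u)$. By (2.1),
$$z^dZ(z)^N=z^m\int_0^\infty e^{z(N-u)}Q(u)\,du\qquad(x>0). \tag{4.4}$$
Rescaling the convolution integral to the unit simplex shows that, on $(0,2)$, $Q(u)$ is $u^{\gamma+m-1}$ times a function that is smooth on $[0,2)$. With the cutoff $\chi$ from Lemma 3.3, it follows that
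$$V(u):=(\chi Q)^{(m)}(u)=u^{\gamma-1}b(u),$$
where $b$ is smooth on $[0,\infty)$ and vanishes for $u\ge3/2$. Define
$$F_0(z):=2\int_0^2\cosh\bigl(z(N-u)\bigr)V(u)\,du.$$
This function satisfies (3.3). The endpoint expansion for Fourier integrals [4, §2.8] gives
$$\int_0^\infty e^{-iyu}u^{\gamma-1}b(u)\,du=b(0)\Gamma(\gamma)(iy)^{-\gamma}+O(y^{-\gamma-1}).$$
Since $F_0(iy)$ is twice the real part of $e^{iNy}$ times this integral, Lemma 3.3 shows that $F_0\in\mathcal F_N$.

*Step 3: Correction on $S$.* In (4.4), integrate the part containing $\chi Q$ by parts $m$ times. The boundary terms vanish because $\gamma>0$. We obtain
$$G(z):=z^dZ(z)^N-F_0(z)=z^m\int_1^\infty e^{z(N-u)}(1-\chi(u))Q(u)\,du-\int_0^2e^{-z(N-u)}V(u)\,du.$$
Since $\int e^{-u}Q(u)\,du<\infty$ and $N\ge2$, we have $|G(z)|\le C|z|^me^{(N-1)x}$ for $x\ge1$. Lemma 4.2 provides $F_1\in\mathcal F_N$ with $F_0+F_1=\kappa^dZ^N$ on $S$. Proposition 2.3 completes the proof. ∎

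## 5. Unbiased estimators for powers of intensity

We now answer the questions of [8] about the intensity.

**Theorem 5.1 (Best unbiased estimator of $\zeta^\ell$).** *Let $\ell\ge1$ be an integer.*

1. *The function $\zeta^\ell$ is $N$-estimable if and only if $(N-1)(n-1)>4\ell$. In that case the distribution $\Delta^\ell p_N$ is an integrable function, and the best unbiased estimator is*
$$\widehat{\zeta^\ell}=\frac{\Delta^\ell p_N(T)}{p_N(T)}.$$
2. *An unbiased estimator with finite variance exists if and only if $(N-1)(n-1)>8\ell$.*
3. *No unbiased estimator of $\zeta^\ell$ attains the Cramér–Rao bound at any parameter value.*

*Proof.* Part (1): the threshold is Corollary 3.4. The distribution with Laplace transform $|\eta|^{2\ell}Z(|\eta|)^N$ is $\Delta^\ell p_N$, so Proposition 2.3 gives the formula.

Part (2): for regular pairs, Theorem 3.1(3) and (3.7) give the condition $4\ell<\alpha$. For $(n,N)=(2,3)$ and $(2,4)$ there is no unbiased estimator at all, by part (1).

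It remains to treat $N=2$, where we may assume $\beta>2\ell$. By (2.2), $r=|T|$ has density comparable to $r^{2\beta-1}(2-r)^{\beta-1}$ under the uniform law. The ratio $\Delta^\ell p_2/p_2$ is smooth on $0<r<2$ and is $O(r^{-2\ell})$ as $r\to0$. As $r\to2$,
$$\frac{\Delta^\ell p_2}{p_2}\sim(\beta-1)(\beta-2)\cdots(\beta-2\ell)\,(2-r)^{-2\ell},$$
and the coefficient is nonzero. The ratio is therefore square integrable exactly when $4\ell<\beta=\alpha$.

Part (3): an estimator attaining the bound is almost surely an affine function of the score, and hence of $T$. By the uniqueness in Proposition 2.3 it equals $\widehat{\zeta^\ell}$, which is radial. A radial affine function on $\mathbb B_N$ is constant, and a constant is not unbiased for $\zeta^\ell$. ∎

By Theorem 4.1, the threshold in (1) is unchanged if unbiasedness is required only on an interval. This includes the interval of convergence of the series in [8]. For the intensity itself, the smallest sample sizes are as follows.

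| Dimension $n$ | 2 | 3 | 4, 5 | 6 to 9 | $\ge10$ |
|---|---|---|---|---|---|
| Unbiased | 6 | 4 | 3 | 2 | 2 |
| Unbiased with finite variance | 10 | 6 | 4 | 3 | 2 |

### 5.1. Computation

For $(N-1)(n-1)>6$ and $T\ne0$, radial Fourier inversion expresses the best unbiased estimator as a ratio of two absolutely convergent integrals:
$$\hat\zeta=-\frac{\int_0^\infty s^{n+1}Z(is)^NZ(is|T|)\,ds}{\int_0^\infty s^{n-1}Z(is)^NZ(is|T|)\,ds}.$$

For $n\ge6$ there is also an elementary estimator. Apply $\Delta=4u\,\partial_u^2+2n\,\partial_u$, with $u=|t|^2$, to $p_2$ in (2.2). For $N=2$, Theorem 5.1 then gives $\hat\zeta=H(X_1\cdot X_2)$, where
$$H(s)=\frac{n-3}{2}\left(\frac{(n-5)(1+s)}{(1-s)^2}-\frac{n-2}{1-s}-\frac1{1+s}\right).$$
Consequently the U-statistic $\binom N2^{-1}\sum_{i<j}H(X_i\cdot X_j)$ is exactly unbiased for $\zeta$, for every $N\ge2$ and every $\kappa>0$. It costs $O(N^2n)$ operations and has finite variance when $n\ge10$.

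## 6. Conclusion

We have characterized the unbiasedly estimable functions of the FvML concentration through their continuation to the complex plane. The characterization determines the sets on which any power of $\kappa$ can be estimated without bias. It also gives the exact sample sizes for unbiased estimation of the intensity and its powers, with and without finite variance.

Two questions are left open. The area criterion (3.2) does not cover $N=2$, or $N=3,4$ on the circle, where our general criterion for finite variance is the less explicit condition $\int f^2/p_N<\infty$. Can it be expressed directly in terms of $g$ in those cases? And is there a comparable characterization for the Watson distribution, whose sufficient statistic is a matrix?
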